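\documentclass{article}

\usepackage{natbib, amsmath, amssymb, amsthm, booktabs}
\usepackage[margin=3.2cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\WW}{\boldsymbol{\mathcal{W}}}
\newcommand{\RR}{\boldsymbol{\mathcal{R}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{A Uniform Improvement of Closed BH,\\ and a Simultaneous Alternative in Closed Form}
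\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed BH controls the False Discovery Rate (FDR) under Positive Regression Dependency on a Subset (PRDS) and rejects everything that the Benjamini-Hochberg method (BH) rejects. We show that closed BH is itself inadmissible. A new method, \emph{reclosed BH}, is valid under PRDS for any number $m$ of hypotheses, keeps every rejection of closed BH, and can make order $m$ more. Its construction uses a second new method, \emph{widened BH}, which has a closed form: if BH makes $b$ rejections, one may add any hypotheses with p-values at most $\alpha b/\sqrt{b^2+(m-b)^2}$. FDR is controlled under PRDS even if these are picked after seeing the data. When $b/m$ is small and the p-values are evenly spread near the BH cut-off, both methods gain, to leading order, at least as much over BH as closed BH does, and up to twice as much. The cut-off of widened BH is smaller than $\alpha b/(m-b)$ by a fraction of order $(b/m)^2$, and we prove that this order cannot be improved.
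\end{abstract}

\section{Introduction}

The method of \citet{BH95} controls FDR at level $\pi_0\alpha$, where $\pi_0$ is the proportion of true hypotheses, whenever the p-values satisfy PRDS \citep{BY01}. Adaptive methods try to recover the factor $\pi_0$ by estimating it \citep{STS04, BKY06, BR09}. Their guarantees typically require independence or a reduced level, and they can reject less than BH. The improvement of \citet{FL22} needs a model for the dependence. It has proved hard to find methods that assume only PRDS and never lose to BH.

The first such method was Minimally Adaptive BH \citep[MABH;][]{SG17}, whose gain is very small. \citet{Goeman26} obtained a substantial gain with closed BH, derived from the e-Closure principle of \citet{Xu25}. He asked whether his class of methods is admissible and whether simpler improvements exist, and he pointed out that closed BH offers almost no post hoc choice of the rejected set. More recently, \citet{Ramdas26} proposed Anchored-BH. It allows a post hoc choice between the BH set and a larger set, without a guarantee for all sets in between, and it is incomparable with closed BH. We know of no earlier method that uniformly improves closed BH.

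This paper constructs two methods, both valid under PRDS in finite samples. Reclosed BH uniformly improves closed BH (Theorem~\ref{thm: reclosed}), in some cases by a positive fraction of all hypotheses (Corollary~\ref{cor: order m}). It is built by exchanging the thresholds of closed BH between intersection hypotheses of different sizes. Widened BH replaces the BH cut-off by a larger explicit one, and controls FDR simultaneously over \emph{all} sets between the BH set and the enlarged set (Theorem~\ref{thm: widened}). It is built by averaging e-values over a Pareto-distributed threshold.

Since reclosed BH uses widened BH as a pilot, we treat the latter first. Section~\ref{sec: widened} defines it, Section~\ref{sec: collection} gives its e-collection, and Section~\ref{sec: FDR} proves FDR control. Section~\ref{sec: reclosed} constructs reclosed BH. Section~\ref{sec: power} quantifies the gains, and Section~\ref{sec: sharp} shows that the widened cut-off is nearly the largest possible. Algorithms and applications follow in Sections~\ref{sec: algorithms} and~\ref{sec: applications}. Longer proofs are deferred to Appendix~\ref{sec: proofs}.

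Table~\ref{tab: data} gives a first impression. In each of these data sets the cut-off of widened BH lies above every p-value that closed BH rejects.

\begin{table}[!ht]
\centering
\caption{Cut-offs divided by $\alpha$, calculated from the rejection counts in Table 1 of \citet{Goeman26}. The entry for closed BH is the upper bound \eqref{eq: closed cutoff} on its largest rejected p-value.}
\label{tab: data}
\begin{tabular}{lrcccccc}
\toprule
Data set & $m$ & \multicolumn{3}{c}{$\alpha=0.05$} & \multicolumn{3}{c}{$\alpha=0.1$}\\
\cmidrule(lr){3-5}\cmidrule(lr){6-8}
 & & BH & closed & widened & BH & closed & widened\\
\midrule
PADJUST & 50 & 0.400 & 0.553 & 0.555 & 0.420 & 0.579 & 0.587\\
PVALUES & 4,289 & 0.179 & 0.206 & 0.213 & 0.266 & 0.330 & 0.340\\
VANDEVIJVER & 4,919 & 0.272 & 0.335 & 0.351 & 0.351 & 0.465 & 0.476\\
GOLUB & 7,128 & 0.175 & 0.196 & 0.208 & 0.225 & 0.269 & 0.279\\
\bottomrule
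\end{tabular}
\end{table}

\section{Widened BH} \label{sec: widened}

Let $\bp=(\bp_1,\ldots,\bp_m)$ be p-values for $m$ hypotheses, let $N\subseteq[m]=\{1,\ldots,m\}$ index the true ones, and fix $\alpha\in(0,1)$. As in \citet{Goeman26}, quantities that depend on the data are bold, $0=\bp_{(0)}\leq\bp_{(1)}\leq\cdots\leq\bp_{(m)}$ are the ordered p-values, and $\bI_r$ indexes the $r$ smallest, with ties broken by index. We write
\[
\bn(t)=|\{i\colon \bp_i\leq t\}|, \qquad \FDP_S(R)=\frac{|R\cap S|}{|R|\vee 1}.
\]
We call a statistic \emph{monotone} if it is a coordinatewise non-increasing function of $\bp$. Our only distributional assumption is the following.

\begin{assumption}[PRDS] \label{ass: PRDS}
For every $i\in N$ we have $\Prob(\bp_i\leq t)\leq t$ for all $t\geq 0$, and $\Prob(\bp\in D\mid \bp_i\leq t)$ is non-decreasing in $t$, where defined, for every measurable increasing set $D$.
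\end{assumption}

BH rejects $\bI_\bb$, where $\bb=\max\{0\leq k\leq m\colon \bp_{(k)}\leq \alpha k/m\}$. Define two cut-offs,
\begin{equation} \label{eq: cutoffs}
\bt_-=\frac{\alpha\bb}{m}, \qquad \bt_+=\frac{\alpha\bb}{\sqrt{\bb^2+(m-\bb)^2}},
\end{equation}
so that $\bt_-\leq\bt_+\leq\alpha$ and $\bn(\bt_-)=\bb$. Let $\tilde\br=\bn(\bt_+)$. \emph{Widened BH} allows the rejection of any set in
\[
\WW=\{R\colon \bI_\bb\subseteq R\subseteq \bI_{\tilde\br}\}.
\]
For example, if BH rejects 300 of 700 hypotheses, the cut-off moves from about $0.43\alpha$ to $0.6\alpha$. The researcher may add all hypotheses with p-values in this interval, or none, or only those that look interesting.

Both cut-offs are non-decreasing functions of $\bb$. Hence $\bt_-$, $\bt_+$ and $\tilde\br$ are monotone.

\section{An e-collection} \label{sec: collection}

We use two known results. An e-collection is a family of statistics $\be_S\geq0$, indexed by the non-empty $S\subseteq[m]$, such that $\E(\be_N)\leq 1$ if $N\neq\emptyset$.

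\begin{theorem}[e-Closure; \citealp{Xu25}] \label{thm: closure}
Let $(\be_S)$ be an e-collection. If every $R$ in a random collection $\RR$ satisfies $\FDP_S(R)\leq\alpha\be_S$ for all $S\neq\emptyset$, then $\E\{\max_{R\in\RR}\FDP_N(R)\}\leq\alpha$.
\end{theorem}

\begin{theorem}[\citealp{BR08}, Lemma 3.2] \label{thm: BR}
Let $\bt\geq0$. Suppose that $\Prob(\bp_i\leq t)\leq t$ for all $t\geq0$, and that $\Prob(\bt<v\mid\bp_i\leq t)$ is non-decreasing in $t$ for every $v$. Then $\E(1\{\bp_i\leq\bt\}/\bt)\leq1$, where the ratio is read as $0$ if $\bt=0$.
\end{theorem}

For $S\neq\emptyset$, put $\be_S(0)=0$ and, for $t>0$,
\[
\be_S(t)=\frac{|\{i\in S\colon \bp_i\leq t\}|}{|S|\,t}.
\]
If $\bt$ is monotone, $\{\bt<v\}$ is an increasing event. Under Assumption~\ref{ass: PRDS} we therefore have
\begin{equation} \label{eq: BR}
\E\{\be_N(\bt)\}\leq 1 \quad\text{for every monotone } \bt\geq 0.
\end{equation}

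Neither cut-off in \eqref{eq: cutoffs} suffices as a threshold. The choice $\bt_-$ gives no credit to the added hypotheses, while $\bt_+$ gives too little to those of BH. A mixture of the two needs a weight that depends on $\bb$, and \eqref{eq: BR} does not cover data-dependent weights. We obtain nearly the same effect by drawing a threshold from a fixed Pareto distribution and clipping it to $[\bt_-,\bt_+]$. With $s=|S|$ and $d=m-s$, define
\begin{equation} \label{eq: collection}
\tilde\be_S=\int_0^1\be_S(\bt_{d,u})\,\mathrm{d}u, \qquad
\bt_{d,u}=\min\Big\{\bt_+,\ \max\Big(\bt_-,\ \frac{\alpha d}{su}\Big)\Big\}.
\end{equation}
Integrating \eqref{eq: BR} over a family of thresholds is also used by \citet[Section 3.3]{Ramdas26}. The clipped Pareto family is what is new here.

\begin{lemma} \label{lem: collection}
Under Assumption~\ref{ass: PRDS}, $(\tilde\be_S)$ is an e-collection.
\end{lemma}

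\begin{proof}
Each $\bt_{d,u}$ is monotone. Apply \eqref{eq: BR} for each $u$ and use Tonelli's theorem.
\end{proof}

\section{FDR control} \label{sec: FDR}

If the $d$ indices outside $S$ all belong to $\bI_\bb$, then $\FDP_S(R)=1-d/|R|$ for $R\in\WW$. This function of $|R|$ is concave, so it lies below its tangent at $|R|=s\bb/(m-\bb)$. The cut-off $\bt_+$ is chosen so that $\alpha\tilde\be_S$ lies above that tangent. This is the main step in the next lemma.

\begin{lemma} \label{lem: widened}
For all $R\in\WW$ and all $S\neq\emptyset$ we have $\FDP_S(R)\leq\alpha\tilde\be_S$.
\end{lemma}

\begin{theorem} \label{thm: widened}
Under Assumption~\ref{ass: PRDS},
\[
\E\Big(\max_{\bI_\bb\subseteq R\subseteq\bI_{\tilde\br}}\frac{|R\cap N|}{|R|\vee1}\Big)\leq\alpha.
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem: collection} and~\ref{lem: widened} verify the conditions of Theorem~\ref{thm: closure}.
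\end{proof}

The guarantee covers $2^{\tilde\br-\bb}$ sets, including the BH set. By comparison, the non-empty sets certified by the e-collection of closed BH all have the same size \citep[Theorem 19]{Goeman26}.

\begin{remark}
Since $\bt_{d,u}$ is a non-decreasing function of $\bb$ alone, Theorem~\ref{thm: widened} needs Assumption~\ref{ass: PRDS} only for the $m$ increasing events $\{\bb<k\}$, $k\in[m]$. These are the events used in the standard proof for BH itself.
\end{remark}

\section{Reclosed BH} \label{sec: reclosed}

We first recall closed BH, indexing it by $d=m-s\in\{0,\ldots,m-1\}$ instead of by $s$. Let
\[
c_d(k,k)=\frac{\alpha k}{m-d}, \qquad c_d(k,r)=\frac{\alpha(k-d)r}{(r-d)(m-d)} \quad (d<k<r).
\]
For $k>d$, this is non-increasing in $r\geq k$. The integer horizons of closed BH are $r_{0,0}=0$ and $r_{k,0}=m$ for $k\geq1$. For $d\geq1$ they are $r_{k,d}=k$ if $k\leq d+1$, and otherwise
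\begin{equation} \label{eq: horizons}
r_{k,d}=\Big\lfloor\min\Big\{m,\ \frac{k(m-d)}{m-k},\ \frac{d(k-d-1)\,r_{k-1,d}}{d(k-d)-r_{k-1,d}}\Big\}\Big\rfloor,
\end{equation}
where a fraction with a non-positive denominator is omitted. The critical values are $a_{k,d}=c_d(k,r_{k,d})$. Closed BH rejects $\bI_{\bar\br}$, where $\bar\br$ is the largest $r$ such that, for every $d$, some $k$ has $k\leq r\leq r_{k,d}$ and $\bp_{(k)}\leq a_{k,d}$. Its thresholds are
\[
\ba_d=a_{\bk_d,d}, \qquad \bk_d=\max\{k\leq\bar\br\colon\bp_{(k)}\leq a_{k,d}\}.
\]

We take the following facts from \citet[Section 2; Lemmas 6, 7 and 11; Proposition 16; and their proofs]{Goeman26}. Both $r_{k,d}$ and $a_{k,d}$ are non-decreasing in $k$, with $r_{k,d}\geq k$ and $\alpha k/m\leq a_{k,d}\leq\alpha k/(m-d)$. The statistics $\bar\br$ and $\ba_d$ are monotone, and
\begin{equation} \label{eq: facts}
\bb\leq\bk_d\leq\bar\br\leq r_{\bk_d,d}, \qquad \frac{\alpha\bb}{m}\leq\ba_d\leq\frac{\alpha\bar\br}{m-d}.
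\end{equation}
We also need the shape of the critical values. Roughly, they follow $\alpha k/(m-d)$ up to $k=2d$, and then stay almost constant until the critical values of BH catch up.

\begin{lemma} \label{lem: shape}
Let $d\geq1$.
\begin{enumerate}
\item[(a)] If $k\leq 2d-2$, then $r_{k,d}=k$.
\item[(b)] If $2d\leq k\leq m/4$, then $r_{k,d}\geq\min\{2k-2d,\ \lfloor k(m-d)/(m-k)\rfloor\}$.
\item[(c)] If $k\leq m/4$, then $a_{k,d}\leq\alpha\max\{(k+2)/m,\ (2d+8k^3/m^2)/(m-d)\}$.
\end{enumerate}
\end{lemma}

By (a) and \eqref{eq: facts}, $\bar\br\leq 2d-2$ implies $\bk_d=\bar\br$ and $\ba_d=\alpha\bar\br/(m-d)$. In particular,
\begin{equation} \label{eq: closed cutoff}
\bp_{(\bar\br)}\leq\frac{\alpha\bar\br}{m-\lceil\bar\br/2\rceil-1}
\end{equation}
whenever the denominator is positive.

Say that a threshold $t>0$ \emph{supports $r\in[m]$ at $d$} if
\[
\bp_{(k)}\leq t\leq c_d(k,r) \quad\text{for some $k$ with $k=r$ or $d<k<r$.}
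\]
By \eqref{eq: facts}, $\ba_d$ supports $\bar\br$ at $d$ if $\bar\br\geq1$. The next lemma is essentially Lemma 10 of \citet{Goeman26}.

\begin{lemma} \label{lem: support}
If $t$ supports $r$ at $d$, then $\FDP_S(\bI_r)\leq\alpha\be_S(t)$ for all $S$ with $|S|=m-d$.
\end{lemma}

The improvement starts from the observation that a threshold designed for one value of $d$ often works for others.

\begin{lemma}[Exchange] \label{lem: exchange}
Let $j<d<r$. If $t$ supports $r$ at $j$ and $t\geq\alpha r/(m+r-2d)$, then $t$ supports $r$ at $d$.
\end{lemma}

When the p-values thin out beyond the BH cut-off, closed BH is held back by values of $d$ near $\bar\br/2$, for which $\ba_d$ is too large: a lower threshold would give a larger e-value. Lowering $\ba_d$ arbitrarily could lose rejections, but Lemma~\ref{lem: exchange} allows us to lower it to another threshold of closed BH. It remains to do this in a monotone way.

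If $\bar\br\geq1$ and $1\leq d\leq m/2$, let $\hat\br=\max(\bar\br,\tilde\br)$ and define
\begin{equation} \label{eq: target}
\bz_d=\frac{\alpha\hat\br}{m+\hat\br-2d}, \qquad
\bj_d=\min\Big\{d,\ \Big\lceil\frac{m\bz_d+2\alpha}{\bz_d+2\alpha}\Big\rceil\Big\},
\end{equation}
\begin{equation} \label{eq: new thresholds}
\ba^*_d=\min\big\{\ba_d,\ \max(\bz_d,\ba_1,\ldots,\ba_{\bj_d})\big\}.
\end{equation}
In all other cases let $\ba^*_d=\ba_d$. Here $\bz_d$ is the threshold we aim for, and the ceiling in \eqref{eq: target} is the first $j$ with $\alpha(2j-2)\geq(m-j)\bz_d$.

\begin{lemma} \label{lem: reclosed}
Each $\ba^*_d$ is monotone. If $\bar\br\geq1$, then $\ba_d^*$ supports $\bar\br$ at $d$.
\end{lemma}

\emph{Reclosed BH} rejects $\bI_{\br^*}$, where $\br^*=0$ if $\bar\br=0$, and otherwise
\[
\br^*=\max\{r\in[m]\colon \ba^*_d \text{ supports $r$ at $d$ for all } 0\leq d<m\}.
\]
It keeps all rejections of closed BH, and its additional rejections are optional.

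\begin{theorem} \label{thm: reclosed}
We have $\br^*\geq\bar\br$ for all $\bp$. Under Assumption~\ref{ass: PRDS},
\[
\E\Big(\max_{\bar\br\leq r\leq\br^*}\frac{|\bI_r\cap N|}{r\vee1}\Big)\leq\alpha.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem: reclosed} gives $\br^*\geq\bar\br$. With \eqref{eq: BR}, it also shows that the $\be_S(\ba^*_{m-|S|})$ form an e-collection. Let $1\leq\bar\br\leq r\leq\br^*$, and let $k$ witness that $\ba_d^*$ supports $\br^*$ at $d$. If $k\geq r$, then $\bp_{(r)}\leq\ba_d^*\leq\ba_d\leq c_d(r,r)$ by \eqref{eq: facts}. If $k<r$, then $k>d$ and $\bp_{(k)}\leq\ba^*_d\leq c_d(k,\br^*)\leq c_d(k,r)$. Either way $\ba^*_d$ supports $r$ at $d$. Now apply Lemma~\ref{lem: support} and Theorem~\ref{thm: closure}.
\end{proof}

\section{Power} \label{sec: power}

We compare the methods when the BH rejections are numerous but form a small fraction of the hypotheses. Consider a sequence of fixed data sets along which
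\[
\kappa=\bb/m\to0 \qquad\text{and}\qquad g=\bb^2/m\to\infty.
\]
Gains over BH are of order $g$, so we measure cut-offs on the scale $T(y)=\alpha(\bb+yg)/m$. Call the sequence \emph{regular with slope $\gamma\in(0,1)$} if
\begin{enumerate}
\item[(i)] the largest $k$ with $\bp_{(k)}\leq\alpha(k+2)/m$ is $\bb+o(g)$;
\item[(ii)] $\bn(T(y))=\bb+(\gamma y+o(1))g$ for every fixed $y\geq0$.
\end{enumerate}
Condition (i) says that BH does not narrowly miss a much larger set. Condition (ii) says that the p-values have density $\gamma/\alpha$ just beyond the BH cut-off.

\begin{theorem} \label{thm: power}
Along a regular sequence with slope $\gamma$,
\begin{align*}
\text{closed BH:}&& \limsup\,(\bar\br-\bb)/g&\leq\min\Big\{\frac{\gamma}{2(1-\gamma)},\frac12\Big\};\\
\text{reclosed BH:}&& \liminf\,(\br^*-\bb)/g&\geq\min\Big\{\gamma,\frac12\Big\};\\
\text{widened BH:}&& \lim\,(\tilde\br-\bb)/g&=\gamma.
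\end{align*}
\end{theorem}

In the limit, reclosed BH thus multiplies the gain of closed BH by at least $2(1-\gamma)$ if $\gamma<1/2$. Widened BH multiplies it by at least $2\max(\gamma,1-\gamma)$ for every $\gamma$. It follows that closed BH is inadmissible by far more than a rounding effect.

\begin{corollary} \label{cor: order m}
For every $\alpha\in(0,1)$ there is $c>0$ such that, for all sufficiently large $m$, some vector of p-values has $\br^*\geq\bar\br+cm$.
\end{corollary}

\begin{remark}
The single-pilot version of Anchored-BH gains nothing unless its pilot, BH at a level $\beta>\alpha$, rejects a set $C$ with $|C|>m/2$. Indeed, its certified sets lie in $C$. For $i\in C\setminus\bI_\bb$ and $S=\{i\}\cup([m]\setminus C)$, its e-value is $(|C|-1)/(\beta|C||S|)$ \citep[equation 10]{Ramdas26}. Rejecting $i$ therefore requires $1/|C|<1/|S|$.
\end{remark}

\section{Sharpness} \label{sec: sharp}

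A natural competitor to $\bt_+$ is $\alpha\bb/(m-\bb)$. It results from estimating $\pi_0$ by $1-\bb/m$, as in the two-stage method of \citet{BKY06}. With $\kappa=\bb/m$, the two cut-offs are related by
\[
\bt_+=\frac{\alpha\kappa}{1-\kappa}\Big(1-\frac{\kappa^2}{2}+O(\kappa^3)\Big).
\]
The next result shows that a correction of order $\kappa^2$ is necessary, even if simultaneity is given up.

\begin{proposition} \label{prop: sharp}
Let $\alpha\leq1/2$. Let $\varphi\colon[0,1]\to[0,\infty]$ be non-decreasing, with
\[
\varphi(\kappa)\geq\frac{\kappa}{1-\kappa}\Big(1-\frac{\kappa^2}{50}\Big)
\]
for all sufficiently small $\kappa>0$. Then for all sufficiently large $m$ there is a distribution satisfying Assumption~\ref{ass: PRDS} under which rejecting $\{i\colon\bp_i\leq\alpha\varphi(\bb/m)\}$ has FDR greater than $\alpha$.
\end{proposition}

\section{Algorithms} \label{sec: algorithms}

Widened BH needs one pass through the p-values after BH has been run. The integral \eqref{eq: collection} occurs only in the proof, and the method is not randomized.

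For reclosed BH, first run closed BH. For $d\geq\bar\br$ we have $\ba_d=\alpha\bar\br/(m-d)$, and the other $\ba_d$ follow from \eqref{eq: horizons} in $O(\bar\br^2)$ steps. Their running maxima give all $\ba_d^*$ in $O(m)$ steps. Since $c_d(k,r)$ increases in $k$, support of $r$ need only be checked at $k=\min\{r,\bn(\ba_d^*)\}$. By the proof of Theorem~\ref{thm: reclosed}, the supported values $r\geq\bar\br$ form an interval, so $\br^*$ can be found by bisection. The total additional time is $O(m\log m+\bar\br^2)$.

\section{Applications} \label{sec: applications}

The bound \eqref{eq: closed cutoff} and the cut-off $\bt_+$ depend only on rejection counts. We can therefore compare widened BH with closed BH on the six data sets of \citet{Goeman26} using just his published counts. For the four data sets in Table~\ref{tab: data}, $\bt_+$ exceeds the bound at both levels. For APSAC, closed BH coincides with BH. In these ten cases $\bI_{\bar\br}\in\WW$, so a user of widened BH could report the set of closed BH, the set of BH, or anything in between. For the remaining data set, NAEP, the counts do not decide the comparison.

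\section{Discussion}

Reclosed BH answers the admissibility question for closed BH in the negative, and a researcher who wants many rejections under PRDS loses nothing by switching to it. Widened BH shows that gains of this size need no recursion, and that they are compatible with free selection among the additional rejections.

There are limitations. The choice between the two methods must be made before seeing the data. Widened BH is a uniform improvement of BH, but not of closed BH: it coincides with BH when $\bb(\bb+1)\leq m$, and it never rejects a p-value above $\alpha$. For reclosed BH we have shown a strict leading-order gain only when $\gamma<1/2$. Theorem~\ref{thm: power} is asymptotic, and we have not studied the gains by simulation. Finally, our guarantees do not permit dropping hypotheses from the BH set.

We do not claim that either method is admissible. It is open whether one method can dominate closed BH and also attain the gain $\gamma g$ for all $\gamma$. The best constant in Section~\ref{sec: sharp}, between $1/50$ and $1/2$, is also unknown.

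\appendix

\section{Deferred proofs} \label{sec: proofs}

Throughout, $s=m-d$.

\begin{proof}[Proof of Lemma~\ref{lem: widened}]
If $\bb=0$, no p-value is zero and $\WW=\{\emptyset\}$. So let $b=\bb\geq1$, and put $h=\sqrt{b^2+(m-b)^2}$ and $\lambda=\alpha d/s$. Let $v=|S\cap\bI_b|$ and $j=|(S\cap R)\setminus\bI_b|$. Then $v\geq b-d$ and $\FDP_S(R)\leq(v+j)/(b+j)$.

Suppose first that $\lambda\geq\bt_+$, that is, $dh\geq bs$. Then $\bt_{d,u}=\bt_+$ for all $u$. Moreover $h\geq s$: if $d\geq b$ this follows from $h\geq m-b$, and if $d<b$ from $dh\geq bs$. Hence
\[
\alpha\tilde\be_S\geq\frac{(v+j)h}{sb}\geq\frac{v+j}{b+j}.
\]

Now suppose that $\lambda<\bt_+$. Then $d(m-b)\leq dh<b(m-d)$, so $d<b$. For $\bt_-\leq t<\bt_+$, the set of $u$ with $\bt_{d,u}>t$ has measure at most $\lambda/t$. Each $i\in S\cap\bI_b$ has $\bp_i\leq\bt_-$, so it contributes to $\alpha\tilde\be_S$ the amount
\begin{align*}
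\frac\alpha s\int_0^1\frac{\mathrm{d}u}{\bt_{d,u}}
&\geq\frac\alpha s\Big(\frac1{\bt_-}-\int_{\bt_-}^{\bt_+}\frac{\lambda}{t^3}\,\mathrm{d}t\Big)
=\frac{m}{sb}-\frac{d(m^2-h^2)}{2s^2b^2}
=\frac1b+\frac{d(b-d)}{s^2b}=:X,
\end{align*}
where we used $m^2-h^2=2b(m-b)$. Each $i\in (S\cap R)\setminus\bI_b$ has $\bp_i\leq\bt_+$, and $\bt_{d,u}=\bt_+$ for $u\leq\lambda/\bt_+$. It therefore contributes at least
\[
\frac{\alpha\lambda}{s\bt_+^2}=\frac{dh^2}{s^2b^2}\geq dw^2, \qquad\text{where } w=\frac{m-b}{sb}.
\]
It remains to show that $vX+jdw^2\geq(v+j)/(b+j)$. Since $X\geq1/(b+j)$, it suffices to take $v=b-d$. Using $(b-d)/s=1-bw$ and writing $r=b+j$, we get
\[
(b-d)X+jdw^2=1-\frac db+\frac db(1-bw)^2+jdw^2=1-\frac dr+\frac dr(1-rw)^2\geq\frac{b-d+j}{b+j}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: shape}]
Let $w_k=ks/(m-k)$. For $k>d+1$, let $\beta_k$ be the last fraction in \eqref{eq: horizons} and write $r=r_{k-1,d}\geq k-1$. When its denominator is positive, which requires $d\geq2$,
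\begin{equation} \label{eq: increment}
\beta_k-r=\frac{r(r-d)}{d(k-d)-r}\geq\frac{k-1}{d-1},
\end{equation}
since the middle term increases in $r$ and equality holds at $r=k-1$.

(a) Only $d+1<k\leq2d-2$ needs proof. By induction $r=k-1$. The denominator is then $(d-1)(k-d-1)>0$, and $\beta_k=k-1+(k-1)/(d-1)<k+1$.

(b) The claim holds for $k=2d$. For $2d<k\leq m/4$, \eqref{eq: increment} gives $r_{k,d}\geq\min\{r_{k-1,d}+2,\lfloor w_k\rfloor\}$. Also
\[
w_k-w_{k-1}=\frac{sm}{(m-k)(m-k+1)}<2,
\]
so $\lfloor w_k\rfloor\leq\lfloor w_{k-1}\rfloor+2$. The claim follows by induction.

(c) If $k\leq 2d$, use $a_{k,d}\leq\alpha k/s$. Let $k>2d$, and note that
\[
c_d(k,r)=\frac{\alpha(k-d)}{s}\Big(1+\frac{d}{r-d}\Big), \qquad c_d(k,w_k)=\frac{\alpha k}{m}.
\]
If $w_k\leq2k-2d$, then $r_{k,d}=\lfloor w_k\rfloor\geq k$ by (b), so
\[
a_{k,d}-\frac{\alpha k}m\leq\frac{\alpha(k-d)d}{s(k-d)^2}\leq\frac\alpha s\leq\frac{2\alpha}m.
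\]
Otherwise $r_{k,d}\geq2k-2d$ and $k-2d<w_k-k\leq4k^2/(3m)$. Since $2k-3d\geq k/2$,
\[
a_{k,d}\leq c_d(k,2k-2d)=\frac\alpha s\Big(2d+\frac{2(k-2d)^2}{2k-3d}\Big)\leq\frac\alpha s\Big(2d+\frac{8k^3}{m^2}\Big). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: support}]
Let $k$ be a witness and $v=|S\cap\bI_k|$. Then $\alpha\be_S(t)\geq\alpha v/\{s\,c_d(k,r)\}$. If $k=r$, this equals $v/r=\FDP_S(\bI_r)$. If $d<k<r$, then $v\geq k-d$, and it equals
\[
\frac{v(r-d)}{(k-d)r}\geq\frac{v+r-k}{r}\geq\FDP_S(\bI_r). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: exchange}]
Let $k$ be a witness at $j$, and put $Q(x)=t(r-x)(m-x)-\alpha r(k-x)$. Then $Q(j)\leq0$, and
\[
Q(d)-Q(j)=(d-j)\{\alpha r-t(m+r-d-j)\}\leq0.
\]
So $Q(d)\leq0$. As $t>0$ and $d<r$, this gives $k>d$ and $t\leq c_d(k,r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: reclosed}]
Only $1\leq d\leq m/2$ needs attention. We have $\ba_d^*=0$ on the increasing event $\{\bar\br=0\}$, so let $\bar\br\geq1$. The statistic $\hat\br$ is monotone, $\bz_d$ is non-decreasing in $\hat\br$ because $m\geq2d$, and $\bj_d$ is non-decreasing in $\bz_d$. Lowering the p-values thus cannot reduce any term in the maximum in \eqref{eq: new thresholds}, nor the number of terms. Hence $\ba_d^*$ is monotone.

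If $\ba_d^*=\ba_d$, support is known. Otherwise $t=\ba^*_d$ satisfies
\[
\frac{\alpha\bar\br}{m+\bar\br-2d}\leq\bz_d\leq t=\max(\bz_d,\ba_1,\ldots,\ba_{\bj_d})<\ba_d\leq\frac{\alpha\bar\br}{m-d}.
\]
This forces $d<\bar\br$ and $\bj_d<d$. If $t=\ba_j$ for some $j\leq\bj_d$, Lemma~\ref{lem: exchange} applies.

If not, then $t=\bz_d>\ba_j$ for $j=\bj_d$. Since $j<d$, \eqref{eq: target} and Lemma~\ref{lem: shape}(a) give
\[
a_{\bk_j,j}=\ba_j<\bz_d\leq\frac{\alpha(2j-2)}{m-j}=a_{2j-2,j}.
\]
So $\bk_j<2j-2$, whence $r_{\bk_j,j}=\bk_j$, and $\bk_j=\bar\br$ by \eqref{eq: facts}. Therefore $\bp_{(\bar\br)}\leq\ba_j<t<c_d(\bar\br,\bar\br)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: power}]
All statements are meant far enough along the sequence. Since $\bn$ is non-decreasing, (ii) holds uniformly for $y$ in bounded intervals. Note that $T(y)=\alpha\kappa(1+\kappa y)$ and $g=\kappa\bb$.

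\emph{Widened BH.} We have $\bt_+=\alpha\kappa(1-2\kappa+2\kappa^2)^{-1/2}=T(1+o(1))$. Apply (ii).

\emph{Closed BH.} Let $k^\circ=\bb+o(g)$ be the index in (i), and put $\bar x=(\bar\br-\bb)/g\geq 0$. Since $a_{k,1}\leq\alpha k/(m-1)\leq\alpha(k+2)/m$, we have $\bk_1\leq k^\circ$. Hence
\[
\bar\br\leq r_{k^\circ,1}\leq k^\circ(m-1)/(m-k^\circ)=\bb+O(g).
\]
In particular $\bar\br\leq m/4$, so Lemma~\ref{lem: shape}(c) applies with $k=\bk_d$. It shows that either $\ba_d\leq\alpha(\bk_d+2)/m$, and then $\bk_d\leq k^\circ$, or $\ba_d\leq\alpha(2d+o(g))/s$. Uniformly in $1\leq d\leq\bb$, therefore,
\begin{equation} \label{eq: ad}
T(0)\leq\ba_d\leq\max\{T(0),\ 2\alpha d/s\}+o(\alpha g/m).
\end{equation}

Take $d=\lfloor u\bb\rfloor$ with $0<u<1/2$ fixed. The second alternative contradicts $\ba_d\geq T(0)$, so $\bk_d\leq k^\circ$ and
\[
\bar\br\leq r_{k^\circ,d}\leq k^\circ s/(m-k^\circ)=\bb+(1-u+o(1))g.
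\]
Thus $\limsup\bar x\leq1/2$. Next, \eqref{eq: closed cutoff} reads $\bp_{(\bar\br)}\leq T(\bar x+1/2+o(1))$. By (ii), $\bar x\leq\gamma(\bar x+1/2)+o(1)$, which is the other bound.

\emph{Reclosed BH.} Fix $0<x<\min(\gamma,1/2)$ and $0<\varepsilon<1/2-x$, and let $r=\bb+\lfloor xg\rfloor$. We show that $\br^*\geq r$. We may assume $\bar\br<r$, so that $\hat\br=\tilde\br=\bb+(\gamma+o(1))g$. We must check that $\ba^*_d$ supports $r$ at every $d$. As $\ba_d^*\leq\ba_d\leq c_d(r,r)$, this holds whenever $\bn(\ba_d^*)\geq r$. It also holds for $d=0$, where $\ba_0^*=\alpha\bk_0/m=c_0(\bk_0,r)$.

Let $d\geq\bb$. Then $\ba_d=\alpha\bar\br/s\geq\alpha\bb/(m-\bb)$. If $d\leq m/2$, also $\bz_d\geq\alpha\bb/(m+\bb-2d)\geq\alpha\bb/(m-\bb)$. So $\ba_d^*\geq T(1)$, and $\bn(\ba_d^*)\geq r$ by (ii).

For $1\leq d<\bb$ write $u=d/\bb$ and $y^*=\gamma-1+2u$. All error terms below are uniform in $d$. We have $\bz_d=T(y^*+o(1))$, and the ceiling in \eqref{eq: target} is $(1/2+o(1))\bb$.

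Let $u\leq1/4$. Then $\bj_d=d$ and $\ba_d^*=\ba_d$. By Lemma~\ref{lem: shape}(b),
\[
r_{\bk_d,d}\geq r_{\bb,d}\geq\min\{3\bb/2,\ \bb+3g/4-1\}\geq r.
\]
Since $d<\bk_d<r$, the index $\bk_d$ witnesses support.

Finally let $1/4<u<1$. By \eqref{eq: target}, every $j\leq\bj_d$ has $2\alpha j/(m-j)\leq\bz_d+O(\alpha/m)$. By \eqref{eq: ad}, the maximum in \eqref{eq: new thresholds} is then $T(\max(y^*,0)+o(1))$, and it is at least $T(0)$. So $\ba_d^*=T(y)$ with
\[
0\leq y\leq\max(y^*,0)+o(1).
\]
Put $k=\bn(\ba_d^*)=\bb+(\gamma y+o(1))g$. We have $k\geq\bb>d$, and we may assume $k<r$. Then $k$ witnesses support if the following quantity is non-negative:
\begin{align*}
\frac{\alpha r(k-d)-\ba_d^*(r-d)s}{\alpha\bb^2}
&=(1+\kappa x)(1-u+\kappa\gamma y)-(1+\kappa y)(1-u+\kappa x)(1-\kappa u)+o(\kappa)\\
&=\kappa\{\Delta(y)+o(1)\},
\end{align*}
where $\Delta(y)=u(\gamma-x)+(y-u)(u-1+\gamma)$. This function is affine in $y$, with
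\[
\Delta(0)=u(1-u-x), \qquad \Delta(u)=u(\gamma-x), \qquad \Delta(y^*)=u(\gamma-x)+(u-1+\gamma)^2.
\]
If $u\leq1/2+\varepsilon$, then $y$ is within $o(1)$ of the segment between $0$ and $y^*$, so $\Delta(y)\geq\min(1/2-\varepsilon-x,\gamma-x)/4-o(1)$. If $u>1/2+\varepsilon$, then $y^*>0$ and $\ba_d=\alpha\bar\br/s=T(\bar x+u+o(1))$. Hence $y=\min(y^*,\bar x+u)+o(1)$ is within $o(1)$ of the segment between $u$ and $y^*$, and $\Delta(y)\geq(\gamma-x)/4-o(1)$. In both cases the quantity is positive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: order m}]
For $0<q<1$ let $\bp_k=\min\{1,\ \alpha q(k/(qm))^4\}$, $k\in[m]$. Then $\bb=\lfloor qm\rfloor$. Suppose $q\to0$ and $q^2m\to\infty$. Eventually $\alpha(m+2)/m<1$. Since $z^4\geq1+4(z-1)$, the inequality $\bp_k\leq\alpha(k+2)/m$ then implies $k\leq qm+2/3$, which gives (i). Also
\[
\bn(T(y))=\big\lfloor qm\{(\bb+yg)/(qm)\}^{1/4}\big\rfloor=\bb+(y/4+o(1))g.
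\]
The sequence is thus regular with slope $1/4$, and Theorem~\ref{thm: power} gives
\[
\liminf\frac{\br^*-\bar\br}{q^2m}\geq\frac14-\frac16=\frac1{12}.
\]
It follows that for some fixed $q$ we have $\br^*-\bar\br\geq q^2m/20$ for all large $m$. Otherwise we could choose, for each $q=1/n$, a counterexample with $m\geq n^3$, contradicting the display.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: sharp}]
\emph{Construction.} Take a small $\kappa>0$ and put $\delta=\kappa/2$, $\varepsilon=\kappa^2/40$, $\kappa_1=\kappa$ and $\kappa_2=\kappa+\kappa^2/2$. For $j=1,2$ let
\[
\ell_j=\frac{\kappa_j-\delta}{(1-\delta)\kappa_j}, \qquad x_j=\frac{(1-\varepsilon)\alpha\kappa_j}{1-\kappa_j},
\]
and let $x_0=\alpha\kappa_2$, $\ell=(\ell_1+\ell_2)/2$ and $\eta=(\ell_2-\ell_1)/2$. Then $\ell>1/2$, and as $\kappa\to0$,
\[
\ell\to\frac12, \qquad \eta=\frac\kappa8+O(\kappa^2), \qquad \frac{\ell_2}{\ell}=1+\frac\kappa4+O(\kappa^2), \qquad \frac{x_1}{x_0}=1+\frac\kappa2+O(\kappa^2).
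\]
For small $\kappa$ we thus have $x_0<x_1<x_2<1$, $\ell_2x_0<\ell x_1$ and $\ell x_2<\alpha$. For $j=1,2$, we may therefore define a distribution function $G_j$ that equals $\ell_jt/\alpha$ on $[0,x_0]$, equals $\ell t/\alpha$ on $[x_1,x_2]$, interpolates linearly in between, and puts its remaining mass at $1$. Let $G_0$ put all mass at $1$. Then $G_0\leq G_1\leq G_2$.

Let a latent state $\mathbf{v}$ equal $1$ or $2$ with probability $\alpha/(2\ell)$ each, and $0$ otherwise. Give $\lfloor\delta m\rfloor$ false hypotheses the p-value $0$. Given $\mathbf{v}$, draw the other p-values independently from $G_{\mathbf{v}}$.

\emph{Assumption~\ref{ass: PRDS} holds.} For $i\in N$ and $t<1$ we have $\Prob(\bp_i\leq t)=\min(t,x_2)$. For $0<t<1$, the conditional probability of $\mathbf{v}=2$ given $\bp_i\leq t$ is $\alpha G_2(t)/\{2\ell\min(t,x_2)\}$. This is non-increasing and at least $1/2$. At $t=1$ the conditional probability is $\alpha/(2\ell)<1/2$. The conditional probability of $\mathbf{v}=0$ vanishes for $t<1$. So $\mathbf{v}$ given $\bp_i\leq t$ is stochastically non-increasing in $t$.

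Consequently, for $t<t'$, the state is stochastically smaller given $t<\bp_i\leq t'$ than given $\bp_i\leq t$. Given the state, the other p-values are independent of $\bp_i$, and they are stochastically decreasing in the state. Hence the whole vector $\bp$ is stochastically larger given $t<\bp_i\leq t'$ than given $\bp_i\leq t$. This implies PRDS.

\emph{The FDR.} Condition on $\mathbf{v}=j\in\{1,2\}$ and let $m\to\infty$. For $\kappa'<\kappa_j$, almost surely
\[
\bn(\alpha\kappa')/m\to\delta+(1-\delta/\kappa_j)\kappa'>\kappa',
\]
so eventually $\bb/m>\kappa'$. For small $\kappa$ we have $\kappa_j^2/50<\varepsilon$, so $\alpha\varphi(\kappa')\geq x_j$ if $\kappa'$ is close to $\kappa_j$. Eventually, then, all p-values up to $x_j$ are rejected. As $1-\ell_j=\delta(1-\kappa_j)/\{(1-\delta)\kappa_j\}$, the lower limit of the false discovery proportion is at least
\[
\frac{(1-\delta)G_j(x_j)}{\delta+(1-\delta)G_j(x_j)}=\frac{(1-\varepsilon)\ell}{1-\ell_j+(1-\varepsilon)\ell}.
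\]
The two denominators on the right are $1-\varepsilon\ell\pm\eta$. By Fatou's lemma,
\[
\liminf_{m\to\infty}\frac{\mathrm{FDR}}{\alpha}\geq\frac{(1-\varepsilon)(1-\varepsilon\ell)}{(1-\varepsilon\ell)^2-\eta^2}=1+\Big(\frac1{64}-\frac1{80}\Big)\kappa^2+o(\kappa^2),
\]
which exceeds $1$ for small $\kappa$.
\end{proof}

\end{document}
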